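# A direct proof of the gQt-product theorem for quaternion tensors via Fourier inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Ming, Sun and Zhang defined the gQt-product of third-order quaternion tensors by a block circulant formula. Their main theorem states that the quaternion discrete Fourier transform turns this product into matrix multiplication of frontal slices. We prove the theorem, for every Fourier axis and all dimensions, by regrouping one finite sum: written out slice by slice, the defining formula is already an inverse Fourier transform. No circulant matrix is diagonalized. The conjugate transpose is handled in the same way. We then derive the gQt-SVD and the optimality of its truncations, and include a short version of the standard convergence argument for the associated completion algorithm.

**Keywords:** quaternion tensor; gQt-product; quaternion Fourier transform; singular value decomposition; low-rank approximation

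## 1 Introduction

This paper simplifies the algebra behind a quaternion tensor method for color video inpainting. A color pixel can be stored as a pure quaternion, so a color video is a third-order quaternion tensor. Low-rank models for such data need a tensor product that admits a singular value decomposition (SVD).

For real tensors, Kilmer and Martin [1] developed the t-product and the t-SVD. Qin, Ming and Zhang [2] gave a quaternion analogue, the Qt-product, adapted to the complex Fourier transform. Qin, Ming, Sun and Zhang [3] then replaced the unit $\mathbf i$ by an arbitrary unit pure quaternion $\mu$ and obtained the gQt-product $*_\mu$. Their theory rests on [3, Theorem 3.1]:

$$
\mathcal C=\mathcal A*_\mu\mathcal B\iff \operatorname{diag}(\hat{\mathcal C})=\operatorname{diag}(\hat{\mathcal A})\operatorname{diag}(\hat{\mathcal B}),\tag{1}
$$

where the hat is the quaternion discrete Fourier transform (QDFT) with axis $\mu$. We quote [3] by the numbering of its arXiv version.

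The proof of (1) in [3] has four stages. It invokes the block diagonalization of real block circulant matrices by the QDFT [3, (14)], whose scalar case is proved by Pan and Ng [4, Lemma 6]. It derives a twisted diagonalization for each imaginary component [3, (18)–(20)]. It combines these into a factorization of $\operatorname{diag}(\hat{\mathcal A})$ [3, (21)]. Finally, it matches that factorization with the definition of the product. For $\mu=\mathbf i$, a more recent treatment by Zhang, Zhao, Li and Mosić [5, Theorem 3.2] also starts from block diagonalization, and adds identities between the Fourier matrix and the reversal permutation.

Another approach takes a formula like (1) as the definition of a product. Examples are the transform-based products of Kernfeld, Kilmer and Aeron [6] and of Miao and Kou [7], and the Mustard convolution of quaternion signals [8]. Miao and Kou obtain an SVD and optimal truncations in this setting, and Hoyos and Kileel [9] extend such results to a class of $*$-algebras. To apply the transform-based theory to the circulant formula of [3], one must first prove (1).

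**Motivation.** The definition of $*_\mu$ already contains Fourier matrices. One factor transforms $\mathcal B$, and the next factor becomes an inverse transform once a quaternion unit is moved past it. It should therefore be possible to read (1) off the definition, with no preparatory theory of circulants.

**Contribution.** We carry this out as follows.

- We prove (1) in full generality by one regrouping of a sum (Theorem 3.1). The only prerequisite is Fourier inversion. The real diagonalization, its three twisted versions and the factorization of $\operatorname{diag}(\hat{\mathcal A})$ are not needed. The ingredients are familiar: the rule for moving a unit past a Fourier matrix is also used in [3], and the exponent is split as in the classical convolution theorem. The simplification comes from applying them to the definition itself.
- We treat the conjugate transpose in the same way (Theorem 3.2). In [3], this result also depends on the factorization of $\operatorname{diag}(\hat{\mathcal A})$.
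- For completeness, we prove the gQt-SVD, the optimal approximation theorem and the convergence of the algorithm QRTC of [3]. These arguments are standard, and we claim no new method for them.

Section 2 fixes notation. Section 3 proves the main theorem and its consequences. Section 4 treats convergence, and Section 5 concludes.

## 2 Preliminary

### 2.1 Quaternions

Let $\mathbb H$ be the real associative algebra with basis $E=\{1,\mathbf i,\mathbf j,\mathbf k\}$ and relations $\mathbf i^2=\mathbf j^2=\mathbf k^2=\mathbf{ijk}=-1$. Conjugation $x\mapsto x^*$ negates $\mathbf i,\mathbf j,\mathbf k$ and reverses products, and $|x|^2=x^*x$. In particular, $q^*=q^{-1}$ for $q\in E$.

A unit pure quaternion is an element $\mu=a\mathbf i+b\mathbf j+c\mathbf k$ with $a^2+b^2+c^2=1$. It satisfies $\mu^2=-1$, so $\mathbb R+\mathbb R\mu$ is a copy of $\mathbb C$.

### 2.2 Quaternion matrices and tensors

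We write $M^*$ for the conjugate transpose of a matrix, and call $U$ unitary if $U^*U=UU^*=I$. Multiplication by a unitary matrix on either side preserves the Frobenius norm $\|\cdot\|_F$. A real matrix commutes with every quaternion scalar.

For $\mathcal A\in\mathbb H^{n_1\times n_2\times n}$, the frontal slices are $A^{(0)},\dots,A^{(n-1)}$. Slice indices $l,s,p$ are read modulo $n$, and sums over them run from $0$ to $n-1$. We write

$$
\mathcal A=\sum_{q\in E}\mathcal A_q\,q
$$

with real tensors $\mathcal A_q$. Three block matrices are associated with $\mathcal A$:

- $\operatorname{unfold}(\mathcal A)$ stacks the slices in a block column;
- $\operatorname{diag}(\mathcal A)$ places them on the block diagonal;
- $\operatorname{circ}(\mathcal A)$ has $A^{(s)}$ in block position $(l,l-s)$ for all $l,s$.

The next lemma is the quaternion matrix SVD [10] together with the Eckart–Young bound [11]. It is not used for the main theorem. We recall the classical proofs, following [12] for part (i).

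**Lemma 2.1.** *Let $M\in\mathbb H^{n_1\times n_2}$ and $m=\min(n_1,n_2)$.*

(i) *There is a factorization $M=U\Sigma V^*$, with $U,V$ unitary and $\Sigma$ real diagonal with entries $\sigma_1\ge\dots\ge\sigma_m\ge0$.*

(ii) *For any such factorization, any $k<m$, and all $X\in\mathbb H^{n_1\times k}$ and $Y\in\mathbb H^{k\times n_2}$,*

$$
\|M-XY\|_F^2\ge\sum_{i>k}\sigma_i^2 .
$$

*Proof.* Scalars act on vectors from the right. By the Gram–Schmidt process, every orthonormal family extends to a unitary matrix.

(i) Assume $M\ne0$. Let the unit vector $v$ maximize $\|Mv\|$, and write $Mv=\sigma_1u$ with $\|u\|=1$ and $\sigma_1>0$. Extending $u$ and $v$ to unitary matrices $U_1$ and $V_1$ gives

$$
U_1^*MV_1=\begin{bmatrix}\sigma_1&w^*\\0&M'\end{bmatrix}.
$$

Applying this matrix to the column $(\sigma_1;w)$ shows that $\sigma_1^2+\|w\|^2\le\sigma_1(\sigma_1^2+\|w\|^2)^{1/2}$. Hence $w=0$. The operator norm of $M'$ is at most $\sigma_1$, and induction on $m$ gives (i).

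(ii) We may assume $M=\Sigma$. Choose a unitary $W=[W_1\ W_2]$ such that the span of the $k$ columns of $W_1$ contains the columns of $X$. Let $a_i$ be the squared norm of row $i$ of $W_1$, so that $0\le a_i\le1$ and $\sum_{i\le m}a_i\le k$. Since $W_2^*X=0$,

$$
\|\Sigma-XY\|_F^2\ge\|W_2^*\Sigma\|_F^2=\sum_{i\le m}\sigma_i^2(1-a_i).
$$

The bound follows because

$$
\sum_{i\le m}\sigma_i^2a_i\le k\sigma_{k+1}^2+\sum_{i\le k}(\sigma_i^2-\sigma_{k+1}^2)=\sum_{i\le k}\sigma_i^2.\qquad\square
$$

## 3 From the QDFT to the gQt-Product and gQt-SVD

We recall the definitions of [3] as they are needed. Throughout, $\mu=a\mathbf i+b\mathbf j+c\mathbf k$ is an arbitrary unit pure quaternion.

### 3.1 QDFT: the transform and its inverse

Put

$$
\omega=\cos(2\pi/n)-\mu\sin(2\pi/n),\qquad F=F_\mu=n^{-1/2}\big(\omega^{ps}\big)_{p,s}.
$$

In the field $\mathbb R+\mathbb R\mu$, the element $\omega$ is a primitive $n$-th root of unity with $\omega^*=\omega^{-1}$. Summing a geometric series gives $F^*F=FF^*=I$.

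The QDFT multiplies each tube $\mathcal A(i,j,:)$ on the left by $\sqrt n\,F$. It is therefore a bijection, with

$$
\hat A^{(p)}=\sum_s\omega^{ps}A^{(s)},\qquad A^{(l)}=\frac1n\sum_p\omega^{-lp}\hat A^{(p)},\tag{2}
$$

and

$$
\|\mathcal A\|_F^2=\frac1n\sum_p\|\hat A^{(p)}\|_F^2.\tag{3}
$$

### 3.2 gQt-product: the definition as an inverse transform

For $q\in E$, set $\mu_q=q^{-1}\mu q$. Then $\mu_1=\mu$, and

$$
\mu_{\mathbf i}=a\mathbf i-b\mathbf j-c\mathbf k,\qquad \mu_{\mathbf j}=-a\mathbf i+b\mathbf j-c\mathbf k,\qquad \mu_{\mathbf k}=-a\mathbf i-b\mathbf j+c\mathbf k
$$

are the three auxiliary axes of [3]. Conjugating each entry by $q$ gives $F_{\mu_q}=q^{-1}Fq$.

**Definition 3.1 (gQt-product [3]).** Let $T_q=F_{\mu_q}^*F_\mu$ for $q\in E$, so that $T_1=I$. The gQt-product of $\mathcal A\in\mathbb H^{n_1\times r\times n}$ and $\mathcal B\in\mathbb H^{r\times n_2\times n}$ is given by

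$$
\operatorname{unfold}(\mathcal A*_\mu\mathcal B)=\sum_{q\in E}q\,\operatorname{circ}(\mathcal A_q)\,(T_q\otimes I_r)\,\operatorname{unfold}(\mathcal B).
$$

**Theorem 3.1** ([3, Theorem 3.1]). *For all $\mathcal A\in\mathbb H^{n_1\times r\times n}$, $\mathcal B\in\mathbb H^{r\times n_2\times n}$ and $\mathcal C\in\mathbb H^{n_1\times n_2\times n}$,*

$$
\mathcal C=\mathcal A*_\mu\mathcal B\iff\operatorname{diag}(\hat{\mathcal C})=\operatorname{diag}(\hat{\mathcal A})\operatorname{diag}(\hat{\mathcal B}).
$$

*Proof.* Move $q$ past the real matrix $\operatorname{circ}(\mathcal A_q)$. Since $qT_q=F^*qF$, block $l$ of $(qT_q\otimes I_r)\operatorname{unfold}(\mathcal B)$ is $\frac1n\sum_p\omega^{-lp}q\hat B^{(p)}$. Each $A_q^{(s)}$ is real and commutes with $\omega$, so the definition reads

$$
(\mathcal A*_\mu\mathcal B)^{(l)}
=\frac1n\sum_{q,s,p}A_q^{(s)}\,\omega^{-(l-s)p}\,q\,\hat B^{(p)}
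=\frac1n\sum_p\omega^{-lp}\underbrace{\Big(\sum_s\omega^{sp}\sum_qA_q^{(s)}q\Big)}_{\hat A^{(p)}}\hat B^{(p)}.
$$

By (2), this says that $\mathcal A*_\mu\mathcal B$ is the unique tensor whose QDFT has the slices $\hat A^{(p)}\hat B^{(p)}$. $\square$

The identity tensor $\mathcal I$ has slices $I,0,\dots,0$, so every slice of $\hat{\mathcal I}$ is $I$. Theorem 3.1 thus shows that $*_\mu$ is associative with identity $\mathcal I$. In particular, the invertible tensors of a given size form a group [3, Theorem 3.2].

### 3.3 gQt-SVD: one matrix SVD for each slice

For a real tensor $\mathcal R$, let $\mathcal R^*$ be the tensor whose slice $s$ is $(R^{(-s)})^T$, as in [1].

**Definition 3.2** ([3]). The conjugate transpose of $\mathcal A\in\mathbb H^{n_1\times n_2\times n}$ is given by

$$
\operatorname{unfold}(\mathcal A^*)=\sum_{q\in E}(T_q^*\otimes I_{n_2})\operatorname{unfold}(\mathcal A_q^*)\,q^*.
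$$

A tensor $\mathcal U$ is unitary if $\mathcal U^**_\mu\mathcal U=\mathcal U*_\mu\mathcal U^*=\mathcal I$. A tensor is f-diagonal if all its frontal slices are diagonal.

**Theorem 3.2** ([3, Theorem 3.3]). *Slice $p$ of the QDFT of $\mathcal A^*$ is $(\hat A^{(p)})^*$.*

*Proof.* We have $T_q^*=F^*q^*Fq$. The last factor $q$ passes through the real matrix $\operatorname{unfold}(\mathcal A_q^*)$ and cancels the final $q^*$. Thus

$$
\operatorname{unfold}(\mathcal A^*)=\sum_q(F^*q^*F\otimes I_{n_2})\operatorname{unfold}(\mathcal A_q^*).
$$

Slice $p$ of the QDFT of $\mathcal A^*$ is therefore

$$
\sum_qq^*\sum_s\omega^{ps}\big(A_q^{(-s)}\big)^T=\sum_s\big(A^{(s)}\big)^*\omega^{-ps}=\big(\hat A^{(p)}\big)^*.\qquad\square
$$

By Theorems 3.1 and 3.2, any identity involving products and conjugate transposes can be checked on the transformed slices. The remaining results of this section follow by the slice-wise argument of [1, 2, 3, 7].

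**Theorem 3.3 (gQt-SVD** [3, Theorem 3.5]**).** *Every $\mathcal A\in\mathbb H^{n_1\times n_2\times n}$ has a factorization*

$$
\mathcal A=\mathcal U*_\mu\mathcal S*_\mu\mathcal V^*
$$

*in which $\mathcal U,\mathcal V$ are unitary, $\mathcal S$ is f-diagonal, and each $\hat S^{(p)}$ has real diagonal entries $\sigma_{1,p}\ge\sigma_{2,p}\ge\dots\ge0$. Moreover, $\|\mathcal A\|_F=\|\mathcal S\|_F$.*

*Proof.* By Lemma 2.1(i), write $\hat A^{(p)}=\hat U^{(p)}\hat S^{(p)}(\hat V^{(p)})^*$ for each $p$. Define $\mathcal U,\mathcal S,\mathcal V$ by the inversion formula in (2), which shows that $\mathcal S$ is f-diagonal. The factorization and the unitarity relations hold on every transformed slice, so they hold for the tensors. The equality of norms follows from (3). $\square$

We include the ordering of the $\sigma_{i,p}$ in the meaning of "gQt-SVD". It is part of the construction in [3], and the next theorem requires it.

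### 3.4 Low-rank optimal approximation

Let

$$
M_k=\{\mathcal X*_\mu\mathcal Y:\ \mathcal X\in\mathbb H^{n_1\times k\times n},\ \mathcal Y\in\mathbb H^{k\times n_2\times n}\}.
$$

By Theorem 3.1, a tensor lies in $M_k$ exactly when each of its transformed slices is the product of an $n_1\times k$ matrix and a $k\times n_2$ matrix.

**Theorem 3.4** ([3, Theorem 3.6]). *Let $\mathcal A=\mathcal U*_\mu\mathcal S*_\mu\mathcal V^*$ be a gQt-SVD, and let $k<\min(n_1,n_2)$. Then*

$$
\mathcal A_{[k]}=\sum_{i=1}^k\mathcal U(:,i,:)*_\mu\mathcal S(i,i,:)*_\mu\mathcal V(:,i,:)^*
$$

*minimizes $\|\mathcal A-\mathcal C\|_F$ over $\mathcal C\in M_k$.*

*Proof.* By Theorems 3.1 and 3.2, transformed slice $p$ of $\mathcal A_{[k]}$ is the SVD of $\hat A^{(p)}$ truncated after $k$ terms. Hence $\mathcal A_{[k]}\in M_k$. For any $\mathcal C\in M_k$, (3) and Lemma 2.1(ii) give

$$
\|\mathcal A-\mathcal C\|_F^2=\frac1n\sum_p\|\hat A^{(p)}-\hat C^{(p)}\|_F^2\ge\frac1n\sum_p\sum_{i>k}\sigma_{i,p}^2=\|\mathcal A-\mathcal A_{[k]}\|_F^2.\qquad\square
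$$

## 4 Application to Quaternion Tensor Completion

### 4.1 Model and algorithm

Let a pure quaternion tensor $\mathcal M$ be observed on an index set $\Omega$. Fix $\lambda,\beta>0$, $\lambda_1,\lambda_2\ge0$ and ranks $r_0,\dots,r_{n-1}$. The completion model of [3] minimizes

$$
f(\mathcal C,\mathcal A,\mathcal B)=\tfrac12\|\mathcal A*_\mu\mathcal B-\mathcal C\|_F^2+\tfrac\lambda2\big(\|\mathcal A\|_F^2+\|\mathcal B\|_F^2\big)+\sum_{w=1}^2\lambda_w\|D_w\mathcal C\|_F^2,
$$

where $D_w$ takes first differences along mode $w$.

The variable $z=(\mathcal C,\mathcal A,\mathcal B)$ ranges over a real affine space $\Lambda$. In it, $\mathcal C$ is pure and agrees with $\mathcal M$ on $\Omega$, while $\hat A^{(p)}$ and $\hat B^{(p)}$ vanish outside their first $r_p$ columns and rows, respectively. We give $\Lambda$ the Frobenius metric and take gradients within $\Lambda$. By (3), using the coordinates $\hat{\mathcal A},\hat{\mathcal B}$ as in [3] changes only constants.

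A step of the algorithm QRTC updates the three blocks in turn, within $\Lambda$, so that

$$
\begin{aligned}
&\|\nabla_{\mathcal C}f(\mathcal C^{t+1},\mathcal A^t,\mathcal B^t)\|_F\le\tfrac14\|\mathcal C^{t+1}-\mathcal C^t\|_F,\\
&\mathcal A^{t+1}=\arg\min_{\mathcal A}\ f(\mathcal C^{t+1},\mathcal A,\mathcal B^t)+\tfrac\beta2\|\mathcal A-\mathcal A^t\|_F^2,\\
&\mathcal B^{t+1}=\arg\min_{\mathcal B}\ f(\mathcal C^{t+1},\mathcal A^{t+1},\mathcal B)+\tfrac\beta2\|\mathcal B-\mathcal B^t\|_F^2.
\end{aligned}\tag{4}
$$

By Theorem 3.1 and (3), each of the last two problems splits into $n$ matrix least-squares problems.

### 4.2 Convergence of QRTC

The function $f$ is a real polynomial on $\Lambda$. The Łojasiewicz inequality [13] therefore gives, at each stationary point $\bar z$, constants $\theta\in(0,1)$ and $K,\rho>0$ such that

$$
|f(z)-f(\bar z)|^\theta\le K\|\nabla f(z)\|\qquad\text{for } z\in\Lambda,\ \|z-\bar z\|<\rho.\tag{5}
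$$

We apply the descent argument of [14, 15], which is also the method of [3].

**Theorem 4.1.** *Every sequence $(z^t)$ in $\Lambda$ satisfying (4) has $\sum_t\|z^{t+1}-z^t\|<\infty$ and converges to a stationary point $\bar z$. Let $\theta$ be as in (5).*

(i) *If $\theta\le\frac12$, then $\|z^t-\bar z\|=O(\xi^t)$ for some $\xi\in(0,1)$.*

(ii) *If $\theta>\frac12$, then $\|z^t-\bar z\|=O\big(t^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* Put $d_t=\|z^{t+1}-z^t\|$. We first show that there are $K_1,K_2>0$ with

$$
f(z^t)-f(z^{t+1})\ge K_1d_t^2,\qquad\|\nabla f(z^t)\|\le K_2d_t.\tag{6}
$$

Since $f$ is $1$-strongly convex in $\mathcal C$, the first update lowers $f$ by at least $(\frac12-\frac14)\|\mathcal C^{t+1}-\mathcal C^t\|_F^2$. Each of the other updates lowers $f$ by at least $\beta/2$ times its squared length. This proves the first inequality.

As $\lambda>0$, the sublevel sets of $f$ are bounded. Hence $\nabla f$ is Lipschitz on a ball containing all iterates and intermediate points. By (4), each partial gradient has norm at most $\max(\frac14,\beta)d_t$ at the point reached just after its block is updated. That point is within $d_t$ of $z^t$, which proves the second inequality.

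Let $\bar z$ be an accumulation point, and put $e_t=f(z^t)-f(\bar z)$. By (6), $e_t\downarrow0$, $d_t\to0$ and $\nabla f(\bar z)=0$. If some $e_t$ vanishes, the sequence is eventually constant, so assume that all $e_t>0$.

Whenever $\|z^t-\bar z\|<\rho$, (5) and (6) give $e_t^\theta\le KK_2d_t$. By concavity,

$$
e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)e_t^{-\theta}K_1d_t^2\ge d_t/L,\qquad L=\frac{KK_2}{(1-\theta)K_1}.\tag{7}
$$

Choose $t_0$ with $\|z^{t_0}-\bar z\|+Le_{t_0}^{1-\theta}<\rho$. Summing (7) shows by induction that all later iterates stay within distance $\rho$ of $\bar z$. Thus $\sum_td_t<\infty$, $z^t\to\bar z$, and

$$
\|z^t-\bar z\|\le\sum_{j\ge t}d_j\le Le_t^{1-\theta}\qquad(t\ge t_0).\tag{8}
$$

For $t\ge t_0$ we also have $e_t-e_{t+1}\ge\kappa e_t^{2\theta}$, where $\kappa=K_1/(KK_2)^2$. If $\theta\le\frac12$, then $e_{t+1}\le(1-\kappa)e_t$ once $e_t\le1$. If $\theta>\frac12$, convexity of $x^{1-2\theta}$ gives $e_{t+1}^{1-2\theta}-e_t^{1-2\theta}\ge(2\theta-1)\kappa$, so $e_t=O(t^{-1/(2\theta-1)})$. Both rates now follow from (8). $\square$

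## 5 Conclusions

Written out slice by slice, the definition of the gQt-product is the inverse QDFT of the products $\hat A^{(p)}\hat B^{(p)}$. This proves the main theorem of [3] from Fourier inversion alone, and a similar calculation identifies the conjugate transpose. The gQt-SVD and its optimal truncations then reduce to their matrix counterparts, and the convergence of QRTC follows from the standard descent argument.
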